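# Almost sure convergence of Fisher-adaptive and Adagrad-preconditioned Langevin samplers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Metropolis-adjusted Langevin algorithm when its preconditioner is learned on-line from past gradients and its step-size is tuned on the acceptance rate. This family contains the Fisher adaptive sampler of Titsias and samplers with a full or diagonal Adagrad matrix. Adaptation never stops, and there is no projection, eigenvalue floor or truncation of the drift. With gains of order $1/n$, we prove a strong law of large numbers from every initialization, and we show that the preconditioner stays in a compact set of positive definite matrices. When the gradients themselves are accumulated, the sampler learns the Fisher matrix and reaches the prescribed acceptance rate. The results cover all log-concave targets with a bounded Hessian, Gaussian location mixtures and quartic multi-well models. In the last case even the non-adaptive sampler is not geometrically ergodic.

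## 1 Introduction

### 1.1 Adaptive Langevin sampling

Bayesian learning requires integrals with respect to a density $\pi\propto e^{-V}$ on $\mathbb R^d$, of which only $V$ and $\nabla V$ can be evaluated. The Metropolis-adjusted Langevin algorithm (MALA) [RT96] proposes a noisy gradient step
$$Y=X-\tfrac12A\nabla V(X)+A^{1/2}Z,\qquad Z\sim\mathcal N(0,I),$$
and corrects it by a Metropolis–Hastings test. Its efficiency depends strongly on the matrix $A$.

The size of $A$ is usually tuned so that about $57.4\%$ of the proposals are accepted [RR98]. Its shape can be learned from the second moments of the gradients, as Adagrad [DHS11] does in optimization; see [LCCC16] for an unadjusted sampler of this kind. Titsias [Tit23] showed that the inverse of the Fisher matrix $\mathcal I=\pi(\nabla V\nabla V^\top)$ is optimal for an expected squared jump criterion, and introduced an on-line scheme based on this observation. Gradient-based adaptation is also used for Hamiltonian samplers, where it may be stabilized by clipping [KVW26].

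Once $A$ depends on the past, $\pi$ is no longer invariant and the averages may converge to a wrong value. The general theory of adaptive MCMC [HST01, AM06, RR07, AF10, FMP11], surveyed in [LV24], excludes this through drift or mixing estimates that hold uniformly, or with controlled constants, along the visited parameters. The need for easily checked conditions is stressed in [GLPR15]. For random-walk proposals, some unconstrained schemes are treated in [SV10, Vih11a, Vih11b, ATV15]. For Langevin proposals, the closest results are [Atc06, MR12], which rely on a truncated drift and constrained parameters. Other approaches adapt only inside a compact set [CG+15] or assume a probabilistic bound on the process [Cho26]. Non-asymptotic guarantees for learning a preconditioner and then applying it are given in [HMN26].

We know of no proof that a gradient-adaptive MALA is correct without such safeguards. There are two obstacles. First, the learned matrix may degenerate. Second, MALA is not geometrically ergodic when the step is too large for the tails, and for a quartic potential every step is too large [RT96]. We give a proof that uses no drift condition for the fixed kernels. It rests on the monotonicity of the gradient accumulator, which limits the total amount of adaptation, and on a perturbation bound for reversible resolvents that involves no mixing time.

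## 2 Adaptive samplers and main results

### 2.1 Definition of the samplers

For $A\succ0$, let $q_A(x,\cdot)$ be the density of $\mathcal N(x-\frac12A\nabla V(x),A)$, and set
$$\alpha_A(x,y)=1\wedge\frac{\pi(y)q_A(y,x)}{\pi(x)q_A(x,y)},\qquad p_A=q_A\alpha_A,\qquad a_A(x)=\int p_A(x,y)\,dy .$$
The MALA kernel $P_A(x,dy)=p_A(x,y)dy+(1-a_A(x))\delta_x(dy)$ is $\pi$-reversible.

Fix $\beta\in(0,1]$, $\alpha_*\in(0,1)$ and arbitrary $X_1\in\mathbb R^d$, $G_1\succ0$, $h_1>0$. Let $Z_n$ be standard Gaussian vectors and $U_n$ uniform variables on $[0,1]$, all independent. The algorithm is
$$
\begin{cases}
A_n=h_n\,G_n^{-\beta}/\operatorname{tr}(G_n^{-\beta}),\\
Y_{n+1}=X_n-\frac12A_n\nabla V(X_n)+A_n^{1/2}Z_{n+1},\qquad \alpha_{n+1}=\alpha_{A_n}(X_n,Y_{n+1}),\\
X_{n+1}=Y_{n+1}\ \text{ if }U_{n+1}\le\alpha_{n+1},\qquad X_{n+1}=X_n\ \text{ otherwise},\\
G_{n+1}=G_n+s_{n+1}s_{n+1}^\top,\\
h_{n+1}=h_n\big(1+\gamma_n(\alpha_{n+1}-\alpha_*)\big).
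\end{cases}\tag{1}
$$
We consider two signals:

- the *score signal* $s_{n+1}=\nabla V(X_{n+1})$;
- the *increment signal* $s_{n+1}=\sqrt{\alpha_{n+1}}\,(\nabla V(Y_{n+1})-\nabla V(X_n))$.

In the *diagonal variant*, $G_1$ is diagonal and $s_{n+1}s_{n+1}^\top$ is replaced by its diagonal. All our statements include this variant.

### 2.2 Link with existing algorithms

The choice $\beta=1$, $G_1=\lambda I$ with the increment signal is the Fisher adaptive MALA of [Tit23], whose step-size is $h_n/d$. With the score signal, $G_n/n$ is the damped empirical Fisher matrix. The choice $\beta=1/2$ with the score signal gives the full or diagonal Adagrad preconditioner. The damping $G_1/n$ vanishes, so it gives no uniform bound on the condition number of $A_n$.

The experiments of [Tit23] use a constant gain and stop adapting after a burn-in. Here the gain decreases and adaptation continues forever.

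### 2.3 Assumptions and notations

**Assumption $\mathbf H_V$.** The potential $V$ is $C^2$ and is shifted so that $V\ge1$.

- $(\mathbf H_V\text{-}1)$ There is $D\ge0$ such that $V(y)\ge V(x)+\langle\nabla V(x),y-x\rangle-D$ for all $x,y$.
- $(\mathbf H_V\text{-}2)$ There are nonnegative $C,\kappa_1,\kappa_2,\kappa_3$, with $\kappa:=\kappa_1+\kappa_2<2$, such that
$$|\nabla V(x)|\le CV(x)^{\kappa_1},\qquad |x|\le CV(x)^{\kappa_2},\qquad \|\nabla^2V(x)\|\le CV(x)^{\kappa_3}.$$

The first condition is convexity up to an arbitrary constant, as for the inexact oracles of [DGN14]. It provides the convex function
$$W(y)=\sup_x\{V(x)+\langle\nabla V(x),y-x\rangle\}-D,\qquad V-D\le W\le V.\tag2$$
The second condition gives
$$\operatorname{vol}\{V\le t\}\le Ct^{d\kappa_2},\qquad \pi(V>t)\le Ct^{d\kappa_2}e^{-t}\qquad(t\ge1).\tag3$$

Suppose that $\nabla^2V$ is bounded, $e^{-V}$ is integrable and $(\mathbf H_V\text{-}1)$ holds. Then $W$ grows at least linearly, and $(\mathbf H_V\text{-}2)$ holds with $\kappa_1=1/2$ and $\kappa_2=1$. Among potentials with a bounded Hessian, this covers the convex ones and the sums of a strongly convex and a Lipschitz function, such as those of finite Gaussian location mixtures. The potentials $\sum_ix_i^4+Q(x)$, with $Q$ any quadratic polynomial, satisfy $\mathbf H_V$ with $\kappa_1=3/4$ and $\kappa_2=1/4$.

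**Assumption $\mathbf H_{\rm Gain}$.** $\gamma_n=\gamma/(n+n_0)$, with $n_0\ge\gamma>0$.

**Notations.** Let $(\mathcal F_n)$ be the filtration generated by $(Z_n,U_n)$. Write $\pi_B=\pi(\cdot\,|B)$ and $a_k=a_{A_k}(X_k)$. Constants $c,C>0$ are deterministic, do not depend on time, and may change from line to line.

The integer $N$ ranges over the powers of $2$ and is always taken large. We set
$$\ell=\log N,\qquad m=\log\ell,\qquad J_N=[N,4N).$$
*Epoch $N$* is the time interval $[N,2N)$. *Eventually* means almost surely for all large $N$.

Adaptation is measured in the Thompson metric:
$$d_T(A,A')=\inf\{\delta:e^{-\delta}A\preceq A'\preceq e^\delta A\},\qquad \delta_k=d_T(A_k,A_{k+1}).$$
Since $G_k$ is nondecreasing and $t\mapsto t^\beta$ is operator monotone,
$$\delta_k\le\frac Ck+d_T(G_k,G_{k+1}),\qquad d_T(G_k,G_{k+1})\le\log\big(1+s_{k+1}^\top G_k^{-1}s_{k+1}\big)\le\log\frac{\det G_{k+1}}{\det G_k}.\tag4$$

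We often use the following fact.

**(M)** Let $\xi_{k+1}$ be $\mathcal F_{k+1}$-measurable, possibly depending on $N$. Suppose that eventually $\mathbb E[\xi_{k+1}^2|\mathcal F_k]\le\ell^C$ for all $k\in J_N$. Then eventually the sum of $\xi_{k+1}-\mathbb E[\xi_{k+1}|\mathcal F_k]$ over any subinterval of $J_N$ is at most $N^{3/4}$ in absolute value.

To prove it, discard the terms for which the moment bound fails, then apply Doob's inequality and the Borel–Cantelli lemma.

### 2.4 Main results

**Strong law of large numbers**

**Theorem 1.** *Assume $\mathbf H_V$ and $\mathbf H_{\rm Gain}$, and use either signal. If $\varphi$ is measurable and $|\varphi|$ is bounded by a polynomial in $V$, then almost surely*
$$\frac1n\sum_{k=1}^n\varphi(X_k)=\pi(\varphi)+O\big((\log n)^{-j}\big)\qquad\text{for every }j>0 .$$

In particular, all polynomial moments of $\pi$ are estimated consistently. No stability property of the process is assumed.

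**Stability of the preconditioner**

**Theorem 2.** *Under the same assumptions, there are constants $0<c<C$ such that, almost surely, for all large $n$,*
$$cI\preceq A_n\preceq CI\qquad\text{and}\qquad cI\preceq G_n/n\preceq CI .$$

Thus the algorithm produces by itself the bounds that are usually imposed by projection.

**Convergence to the Fisher preconditioner**

**Theorem 3.** *Assume $\mathbf H_V$ and $\mathbf H_{\rm Gain}$, and use the score signal. Let $F=\mathcal I$, or its diagonal in the diagonal variant. Almost surely, $G_n/n\to F$ and*
$$A_n\to A_\infty=h_\infty F^{-\beta}/\operatorname{tr}(F^{-\beta}),$$
*where the possibly random number $h_\infty\in(0,\infty)$ satisfies $\pi(a_{A_\infty})=\alpha_*$. The proportion of accepted proposals tends to $\alpha_*$.*

For $\beta=1$ and a full matrix, $A_\infty$ is proportional to $\mathcal I^{-1}$. For the increment signal we prove Theorems 1 and 2, but we do not identify a limit of $A_n$. Our results are asymptotic in a fixed dimension, and they do not cover gains that decrease more slowly than $1/n$.

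### 2.5 Organization of the paper

As in [SV10], we first bound the growth of the chain and then study its averages. Section 3 shows that $V(X_n)$ is at most a power of $\log n$. Section 4 gives bounds of the same order for $A_n$ and $A_n^{-1}$. Section 5 shows that the chain returns to low levels of $V$ and then spends nearly all its time there, which yields the three theorems.

## 3 Almost sure confinement of the trajectory

### 3.1 Preliminary computations

Given $A$ and a move $x\to y$, write
$$g=A^{1/2}\nabla V,\qquad \Delta=A^{-1/2}(y-x),\qquad z=\Delta+\tfrac12g(x),\qquad z'=-\Delta+\tfrac12g(y).$$
The vectors $z$ and $z'$ are the innovations of the move and of its reverse. We have $\alpha_A=1\wedge e^r$, where
$$r=V(x)-V(y)+\frac{|z|^2-|z'|^2}2=V(x)-V(y)+\frac{\langle g(x)+g(y),\Delta\rangle}2+\frac{|g(x)|^2-|g(y)|^2}8.\tag5$$
Define the energy of the move, which is symmetric in $(x,y)$, and its excess:
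$$\mathcal E=\max\Big\{V(x)+\tfrac12|z|^2,\ V(y)+\tfrac12|z'|^2\Big\},\qquad T=\mathcal E-V(x)=\tfrac12|z|^2+\log\frac1{\alpha_A}.$$
With $c_A=\sup q_A$, we have $p_A=c_Ae^{-T}$ and $V(y)\le V(x)+T$.

**Lemma 4.** *The following hold for all $x$ and all $A,A'\succ0$.*

*i) $\int p_Ae^{T/2}dy\le2^{d/2}$. Hence $\int p_A\mathcal E^jdy\le C_jV(x)^j$ for $j\ge0$.*

*ii) Along a smooth path with $-A_t\preceq\dot A_t\preceq A_t$, and for fixed $x,y$, we have $|\dot{\mathcal E}|\le C(\zeta^2+\zeta\mathcal E^{\kappa/2})$ for almost every $t$, where $\zeta=|z|\vee|z'|$. Moreover,*
$$\int|p_A-p_{A'}|\,(V(x)\vee V(y))^j\,dy\le C_j\,d_T(A,A')\,V(x)^{j+2}.\tag6$$

*iii) For each $\varepsilon>0$ there is $C_\varepsilon$ such that $a_A(x)\ge1-\varepsilon$ if $\operatorname{tr}A\le V(x)^{-2\kappa_1}/C_\varepsilon$, and $a_A(x)\le\varepsilon$ if $\operatorname{tr}A\ge C_\varepsilon V(x)^{2\kappa_2}$.*

*Proof.* • *Proof of i).* The integral is the Gaussian expectation of $\alpha_A^{1/2}e^{|z|^2/4}$.

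• *Proof of ii).* In $|z|^2=|\Delta|^2+\langle\Delta,g(x)\rangle+|g(x)|^2/4$, the middle term does not depend on $A$. With $H=A^{-1/2}\dot AA^{-1/2}$, it follows that
$$\tfrac d{dt}|z|^2=-\langle z-g(x),Hz\rangle .$$
Next, $|g(x)|^2=2\langle g(x),z\rangle-2\langle\nabla V(x),y-x\rangle$. Since $V(x),V(y)\le\mathcal E$, this gives $|g(x)|^2\le4|z|^2+C\mathcal E^\kappa$, whatever $A$ is. The same holds for the reverse move, which proves the first claim.

As $\zeta^2\le2\mathcal E$, we obtain $|\frac d{dt}\log p_{A_t}|\le C\mathcal E^2$. The matrices $A$ and $A'$ are joined in time $d_T(A,A')$ by an admissible path $A^{1/2}e^{tH_0}A^{1/2}$ with $\|H_0\|\le1$. Integrating along it and using i) gives (6).

• *Proof of iii).* Suppose $\operatorname{tr}A\le\eta^2V(x)^{-2\kappa_1}$. Then $|g|\le C\eta$ on $\{V\le V(x)+1\}$. If $|z|\le R$ and $\eta(R+1)$ is small, the segment $[x,y]$ cannot leave this set, and (5) gives $|r|\le C\eta(R+1)$. Take $R$ large, then $\eta$ small.

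For the second claim, $T\le R$ implies $|y|\le C(V(x)+R)^{\kappa_2}$. The proposal has variance at least $\operatorname{tr}A/d$ in some direction, so
$$a_A(x)\le Ce^{-R/2}+C(V(x)+R)^{\kappa_2}(\operatorname{tr}A)^{-1/2}.\qquad\square$$

### 3.2 Perturbation of a reversible resolvent

Resolvents were used for adaptive MCMC in [AF10]. We need a pointwise multiplicative estimate. Inequality (8) below is close in spirit to the bounds on the localization of electrical flows in [SRS18].

Let $\mu$ be a probability measure. For a symmetric function $0\le K\le M$, with $M\ge1$, set
$$\mathcal L_Ku(x)=\int K(x,y)(u(x)-u(y))\,\mu(dy).$$

**Lemma 5.** *Let $\lambda,\epsilon\in(0,1]$, let $\epsilon\le\phi\le1$, and put $u_K=\lambda(\lambda+\mathcal L_K)^{-1}\phi$. If $K,K'\le M$ and $e^{-\delta}K\le K'\le e^\delta K$, then at every point*
$$|\log u_K-\log u_{K'}|\le\delta\Big(3+\frac12\log\frac{2M}{\lambda\epsilon^2}\Big).$$

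*Proof.* Interpolate by $K^{1-t}K'^t$, so that $|\dot K|\le\delta K$. It suffices to bound $|\dot u|/u$ at a fixed point $x$.

Write $\mathcal L=\mathcal L_K$, $\mathcal R=(\lambda+\mathcal L)^{-1}$ and $\bar K=\int K(x,y)\mu(dy)$. The operator $\lambda\mathcal R$ is Markov and self-adjoint in $L^2(\mu)$, so $\epsilon\le u\le1$. For every bounded $\theta$,
$$(\lambda+\bar K)\,\mathcal R\theta(x)=\theta(x)+\langle K(x,\cdot),\mathcal R\theta\rangle_\mu.\tag7$$
Put $f_0=K(x,\cdot)+\lambda\epsilon$ and $f=\mathcal Rf_0$, so that $\epsilon\le f\le2M/\lambda$. By (7) with $\theta=\lambda\phi$,
$$S:=\langle f_0,u\rangle_\mu=\lambda\langle f,\phi\rangle_\mu\le(\lambda+\bar K)u(x).$$

For two points $y,y'$, let $\partial f=f(y)-f(y')$, $b=f(y)u(y')$ and $b'=f(y')u(y)$. The Picone-type identity
$$\partial f\,\partial u=(\partial\sqrt{fu})^2-(\sqrt b-\sqrt{b'})^2$$
and the inequality $4(\sqrt b-\sqrt{b'})^2\le(b-b')\log(b/b')$ give
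$$|\partial f\,\partial u|\le\partial f\,\partial u+\tfrac12(b-b')\,\partial\psi,\qquad\psi=\log(f/u).$$
Integrate against $K\,d\mu\,d\mu$. The first term gives $2\langle\mathcal Lf,u\rangle_\mu\le2S$. By symmetry, the second gives
$$\int\psi\,(u\mathcal Lf-f\mathcal Lu)\,d\mu=\int\psi\,(uf_0-\lambda f\phi)\,d\mu\le S\operatorname{osc}\psi,$$
because $uf_0$ and $\lambda f\phi$ are nonnegative and both have integral $S$. Therefore
$$\iint K|\partial f\,\partial u|\,d\mu\,d\mu\le S\Big(2+\log\frac{2M}{\lambda\epsilon^2}\Big).\tag8$$

Finally, $\dot u=-\mathcal R\mathcal L_{\dot K}u$, and $\mathcal L_{\dot K}u$ has mean zero. By (7),
$$(\lambda+\bar K)|\dot u(x)|\le|\mathcal L_{\dot K}u(x)|+|\langle f,\mathcal L_{\dot K}u\rangle_\mu|\le\delta\big(\bar Ku(x)+S\big)+\frac\delta2\iint K|\partial f\,\partial u|\,d\mu\,d\mu .$$
Insert (8) and the bound on $S$. $\square$

**Proposition 6.** *Fix $C_0$, and let $\tau$ be a stopping time. Let $0\le v_-<v_+\le N^2$ with $\omega:=v_+-v_-\ge\ell$, let $\Omega=\{v_-\le V\le v_+\}$ have positive measure, and let $B\subset\Omega$. These data may be $\mathcal F_\tau$-measurable. Suppose $X_\tau\in\Omega\setminus B$. Let $\sigma$ be the first $k\ge\tau$ at which*
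$$k\ge4N,\quad\text{or}\quad X_k\notin\Omega,\quad\text{or}\quad A_k\not\succeq N^{-C_0}I,\quad\text{or}\quad\sum_{\tau\le i<k}\delta_i>\omega^{-2}v_+^{-\kappa/2}.$$
*Then*
$$\mathbb E\Big[\sum_{\tau\le k<\sigma}\mathbf 1_B(X_k)\,\Big|\,\mathcal F_\tau\Big]\le CN^{-4}+\frac{CN\,c_{A_\tau}\,\pi(B)}{\pi(X_\tau)\big(N^{-1}+\int_\Omega p_{A_\tau}(X_\tau,y)dy\big)}.$$

*Proof.* Work conditionally on $\mathcal F_\tau$. Let $\mu=\pi_\Omega$, identified with its density, and consider matrices $A\succeq N^{-C_0}I$. On $\Omega^2$, define
$$\tilde{\mathcal E}=\mathcal E\wedge(v_++C'\ell),\qquad\tilde p_A=c_Ae^{V(x)-\tilde{\mathcal E}},\qquad K_A(x,y)=\tilde p_A(x,y)/\mu(y).$$
By (3), we can choose $C'$ so that $0\le\int_\Omega(\tilde p_A-p_A)dy\le N^{-10}$. The function $K_A$ is symmetric, and $K_A(x,y)\le c_A/\mu(x)\le e^{C\omega}$.

Where the cap is inactive, $\zeta^2\le C\omega$ and $\mathcal E\le Cv_+$. Lemma 4 ii) then gives
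$$|\log K_A-\log K_{A'}|\le C\omega v_+^{\kappa/2}d_T(A,A').$$
Take $\lambda=1/N$, $\epsilon=N^{-5}$, $\phi=\epsilon\vee\mathbf 1_B$ and $u_A=u_{K_A}$. By Lemma 5, $A\mapsto\log u_A(x)$ is Lipschitz with constant $\Gamma=C\omega^2v_+^{\kappa/2}$. For $x\in\Omega$,
$$P_A(u_A\mathbf 1_\Omega)(x)\le u_A(x)-\mathcal L_{K_A}u_A(x)+N^{-10}\le(1+\lambda)u_A(x)-\tfrac\lambda2\phi(x).$$
Hence the nonnegative process
$$M_k=(1+\lambda)^{\tau-k}\exp\Big(-\Gamma\sum_{\tau\le i<k}\delta_i\Big)\,u_{A_k}(X_k)\,\mathbf 1_{k<\sigma}$$
satisfies $\mathbb E[M_{k+1}|\mathcal F_k]\le M_k-c\lambda\phi(X_k)\mathbf 1_{k<\sigma}$. The expectation in the statement is thus at most $CNu_{A_\tau}(X_\tau)$.

For $x\notin B$, identity (7) with $\theta=\lambda\mathbf 1_B$ gives
$$u_A(x)\le\epsilon+\frac{c_A\,\mu(B)}{\mu(x)(\lambda+\bar K)}.$$
Since $\bar K\ge\int_\Omega p_A(x,y)dy$, the result follows. $\square$

### 3.3 A polylogarithmic bound

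**Proposition 7.** *Eventually, for all $k\le4N$,*
$$V(X_k)\le\ell^C,\qquad|s_k|\le\ell^C,\qquad\log\det G_k\le C\ell,\qquad\sum_{i<4N}\delta_i\le C\ell .$$

*Proof.* *Step 1: polynomial bounds.* Eventually $|Z_k|^2\le C\ell$ and $U_k\ge N^{-2}$ for all $k\le4N$. Every accepted move then has $T\le C_1\ell$. So $V$ rises by at most $C_1\ell$ per step, and $V(X_k)\le N^2$.

Since $V(Y_{k+1})\le V(X_k)+C\ell+\log(1/\alpha_{k+1})$, both signals satisfy
$$|s_{k+1}|^2\le C(V(X_k)+\ell)^{2\kappa_1}.$$
Thus $G_1\preceq G_k\preceq N^CI$. Also $|\log h_k|\le C\ell$, so $A_k\succeq N^{-C_0}I$ for some $C_0$. With (4), this proves the last two claims. It remains to prove the first, which implies the second.

*Step 2: excursions.* Put $v=\ell^{5/(1-\kappa/2)}$ and $\Lambda=C_2\ell$, with $C_2\ge C_1$. For each deterministic $\tau<4N$, on the event $V(X_\tau)\le v$, apply Proposition 6 with
$$v_-=V(X_\tau),\qquad v_+=v_-+2\Lambda,\qquad B=\Omega\cap\{V>v_-+\Lambda\}.$$
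By (3), $\pi(B)/\pi(X_\tau)\le\ell^CN^{-C_2}$. For $C_2$ large, the probability of entering $B$ before $\sigma$ is at most $CN^{-4}$. Eventually this happens for no $\tau<4N$.

*Step 3: summation.* Cut $[1,4N)$ greedily into maximal intervals inside which the $\delta_i$ sum to at most $\eta=(2\Lambda)^{-2}(2v)^{-\kappa/2}$. There are at most $1+C\ell/\eta$ intervals.

Let $k<4N$ and suppose that $V(X_i)\le v$ for all $i<k$. Up to time $k$, the value $V(X_\cdot)$ never exceeds its running minimum over the current interval by more than $\Lambda$. Indeed, at the first violation it would exceed it by at most $2\Lambda$, and taking for $\tau$ the time of that minimum would contradict Step 2. Between two intervals, $V$ rises by at most $\Lambda$. Consequently
$$V(X_k)\le V(X_1)+2\Lambda(1+C\ell/\eta)\le C\ell^4v^{\kappa/2}\le v .$$
Induction gives the bound for $k<4N$, and Step 1 extends it to $k=4N$. $\square$

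## 4 Non-degeneracy of the preconditioner

### 4.1 The step-size

Acceptance-rate feedback keeps the scale in a controlled range, as it does for random-walk proposals in [Vih11b]. Within an epoch, $\log h_k$ varies by at most a constant. By (M), eventually
$$\log h_n-\log h_N=\sum_{N\le k<n}\gamma_k(a_k-\alpha_*)+O(N^{-1/4}),\qquad N\le n\le2N.\tag9$$
Call epoch $N$ *active* if $\sum_{N\le k<2N}a_k>\alpha_*N/2$. In an epoch, $\gamma_k\le\gamma/N$ and $\sum\gamma_k\to\gamma\log2>\gamma/2$. So, eventually,
$$\text{epoch }N\text{ is not active}\quad\Longrightarrow\quad\log h_{2N}\le\log h_N-c.\tag{10}$$

**Proposition 8.** *Eventually, $\ell^{-C}\le h_k\le\ell^C$ on $J_N$, and there is an active epoch $N'$ with $N\ell^{-C}\le N'\le N/2$.*

*Proof.* Recall that $\operatorname{tr}A_k=h_k$. Proposition 7 and Lemma 4 iii) provide $C'$ with two properties.

- If $h_N\ge\ell^{C'}$, the epoch is not active and (10) applies.
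- If $h_N\le\ell^{-C'}$, then $a_k\ge(1+\alpha_*)/2$ throughout the epoch, and (9) gives $\log h_{2N}\ge\log h_N+c$.

The interval $[\ell^{-C'},\ell^{C'}]$ grows with $N$, so $h_N$ eventually stays within a constant factor of it. By (10) and these bounds, a run of inactive epochs ending at time $N$ contains at most $C\log\ell$ epochs. $\square$

### 4.2 Accepted moves excite the accumulator

Set
$$e_A(x)=\int p_A(x,y)\big(1\wedge|g(y)-g(x)|^2\big)dy .$$
If accepted moves barely change the gradient, the chain behaves like a random walk and cannot remain confined. The next lemma quantifies this, with no lower bound on the smallest eigenvalue of $A$.

**Lemma 9.** *There is $C$ such that the following holds for all large $v$. For some $R\le v^C$ depending only on $v$, the function $\psi_A(x)=|x|^2-R\langle A\nabla V(x),x\rangle$ satisfies*
$$P_A\psi_A(x)-\psi_A(x)\ge\frac{a_A(x)^3}{8dv}-\frac1{v^2}-v^C\sqrt{e_A(x)}$$
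*whenever $V(x)\le v$ and $1/v\le\operatorname{tr}A\le v$.*

*Proof.* Let $\mathsf E$ denote expectation over the Gaussian innovation $z$. Write $\alpha=\alpha_A(x,y)$, $a=a_A(x)$, $e_*=e_A(x)$ and $w=g(y)-g(x)$.

If $\Xi$ is a fixed product of powers of $\exp|z|$, $|y|$, $|w|$ and $\|\nabla_zw\|$, then $(\mathbf H_V\text{-}2)$ and Lemma 4 i) give $\mathsf E[\alpha\Xi^2]\le v^C$. For $0<\varepsilon\le(1+|g(x)|)^{-1}$, the Cauchy–Schwarz inequality yields
$$\mathsf E[\alpha\,\Xi\,\mathbf 1_{|w|>\varepsilon}]\le v^C\varepsilon^{-1}\sqrt{e_*}.\tag{11}$$

*Step 1: the bias of the accepted innovation.* Let $r_0=V(x)-V(y)+\langle g(x),\Delta\rangle$, so that $\nabla_zr_0=-w$. On $\{|w|\le2\varepsilon\}$, formula (5) gives
$$|r-r_0|\le\vartheta:=\varepsilon(1+|g(x)|+|z|)\le1+|z|.$$
Let $\chi$ equal $1$ on $[0,1]$, vanish on $[2,\infty)$ and be affine in between. The locally Lipschitz function $\tilde\alpha=(1\wedge e^{r_0})\chi(|w|/\varepsilon)$ satisfies, almost everywhere,
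$$|\alpha-\tilde\alpha|\le\vartheta+\alpha\mathbf 1_{|w|>\varepsilon},\qquad|\nabla_z\tilde\alpha|\le2\varepsilon+\varepsilon^{-1}e^{\vartheta}\alpha\|\nabla_zw\|\mathbf 1_{|w|>\varepsilon}.$$
Gaussian integration by parts gives $\mathsf E[\tilde\alpha z]=\mathsf E[\nabla_z\tilde\alpha]$. With (11), we obtain
$$|\mathsf E[\alpha z]|+\mathsf E[\alpha|w||y|]\le v^C(\varepsilon+\varepsilon^{-2}\sqrt{e_*}).\tag{12}$$

*Step 2: the drift.* Put $b=A\nabla V(x)$, so that $y-x=-b/2+A^{1/2}z$. We have
$$\psi_A(y)-\psi_A(x)=|y-x|^2+\langle2x-Rb,y-x\rangle-R\langle w,A^{1/2}y\rangle .$$
For $R\ge1$, inequality (12) gives
$$P_A\psi_A(x)-\psi_A(x)\ge\mathsf E[\alpha|y-x|^2]+a\Big(\frac R2|b|^2-\langle x,b\rangle\Big)-Rv^C(\varepsilon+\varepsilon^{-2}\sqrt{e_*}).$$
The middle term is at least $-|x|^2/(2R)$. The proposal satisfies $|y-x|\le t$ with probability at most $t\sqrt{dv}$. Taking $t=a/(2\sqrt{dv})$ shows that the first term is at least $a^3/(8dv)$. It remains to choose for $R$ a large power of $v$, and then for $\varepsilon$ a large negative power. $\square$

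The next proof ends with the log-determinant argument of on-line learning (see [HAK07]).

**Proposition 10.** *Eventually, for all $k\in J_N$,*
$$\ell^{-C}I\preceq G_k/k\preceq\ell^CI,\qquad\ell^{-C}I\preceq A_k\preceq\ell^CI,\qquad\delta_k\le\ell^C/N .$$

*Proof.* Consider an active epoch $N$. Apply Lemma 9 with $v$ a power of $\ell$ that dominates the bounds of Propositions 7 and 8.

Over the epoch, the sum of $(P_{A_k}\psi_{A_k}-\psi_{A_k})(X_k)$ is $O(N^{3/4})$. Indeed, it consists of a martingale term controlled by (M), a telescoping term of size $\ell^C$, and the terms $(\psi_{A_k}-\psi_{A_{k+1}})(X_{k+1})$, whose total is at most $\ell^C\sum\delta_k\le\ell^C$. By Jensen's inequality, the average of $e_{A_k}(X_k)$ over the epoch is therefore at least $\ell^{-C}$.

Now $e_{A_k}(X_k)$ is the conditional mean of each of
$$\alpha_{k+1}\big(1\wedge|A_k^{1/2}(\nabla V(Y_{k+1})-\nabla V(X_k))|^2\big)\quad\text{and}\quad1\wedge|A_k^{1/2}(\nabla V(X_{k+1})-\nabla V(X_k))|^2.$$
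Apply (M) to the first variable for the increment signal, and to the second for the score signal. In both cases, there are at least $N\ell^{-C}$ times $k$ in the epoch at which $s^\top A_ks\ge\ell^{-C}$ for some $s\in\{s_k,s_{k+1}\}$.

With $\lambda_k=\lambda_{\min}(G_k)$, we have $A_k\preceq h_k(\lambda_kG_k^{-1})^\beta$. By concavity of $t^\beta$,
$$s^\top A_ks\le h_k|s|^{2(1-\beta)}(\lambda_k\,s^\top G_k^{-1}s)^\beta .$$
At the times above, it follows that $s^\top G_k^{-1}s\ge\ell^{-C}/\lambda_{2N}$. Since $G_{k-1}^{-1}\succeq G_k^{-1}$, inequality (4) gives
$$N\ell^{-C}\log\big(1+\ell^{-C}/\lambda_{2N}\big)\le\log\frac{\det G_{2N}}{\det G_1}\le C\ell .$$
Hence $\lambda_{2N}\ge N\ell^{-C}$ after every late active epoch.

By Proposition 8 and the monotonicity of $G_k$, eventually $\lambda_k\ge N\ell^{-C}$ on $J_N$. The other claims follow from (4) and Propositions 7 and 8. $\square$

From now on we fix a power $v$ of $\ell$ such that, eventually, on $J_N$,
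$$V(X_k)\le v,\qquad v^{-1}I\preceq A_k\preceq vI,\qquad\delta_k\le v/N.\tag{13}$$

## 5 Almost sure convergence of the averages

### 5.1 Local equilibrium

Let $L$ be the largest power of $2$ not exceeding $N^{1/4}$. Cut $J_N$ into blocks $[t,t+L)$ and set
$$\nu_t=\frac1L\sum_{i=0}^{L-1}P_{A_t}^i(X_t,\cdot).$$
Then $\|\nu_t-\nu_tP_{A_t}\|\le1/L$, where $\|\cdot\|$ is the supremum over Borel sets. We compare the sampler with these frozen chains by the coupling method of [RR07].

**Lemma 11.** *For each block, let $\phi_t$ be an $\mathcal F_t$-measurable function with $|\phi_t|\le\ell^C$. Eventually, for every run of consecutive blocks,*
$$\Big|\sum_t\sum_{t\le k<t+L}\big(\phi_t(X_k)-\nu_t(\phi_t)\big)\Big|\le N^{3/4}.$$

*Proof.* On each block, run a $P_{A_t}$-chain from $X_t$, maximally coupled at each step with the sampler until they separate. At a step where $V(X_k)\le v$ and $d_T(A_k,A_t)\le Lv/N$, inequality (6) bounds the probability of separation by $L\ell^C/N$. Eventually all steps are of this kind.

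Separations at such steps affect at most $L^2\ell^C$ terms in expectation, and hence eventually at most $N^{2/3}$ terms. The centered block sums of the frozen chains are martingale differences, with total variance at most $NL\ell^C$. Doob's inequality and the Borel–Cantelli lemma conclude. $\square$

**Lemma 12.** *Let $\pi P=\pi$, and suppose that $P(x,\cdot)\ge\eta\,\pi_S$ for all $x\in S$. For every probability measure $\nu$ and Borel set $B\subset S$,*
$$|\nu(B)-\nu(S)\pi_S(B)|\le\|\nu-\nu P\|/\eta .$$

*Proof.* Let $\rho=\nu-\frac{\nu(S)}{\pi(S)}\pi$, and let $H$ be the positive set of a Hahn decomposition of $\rho$. As $\rho(S)=0$, we have $\rho(S\cap H)=|\rho|(S\setminus H)=\sup_{B\subset S}|\rho(B)|$. Moreover,
$$(\nu-\nu P)(H)=\int_HP(x,H^c)\,\rho(dx)+\int_{H^c}P(x,H)\,|\rho|(dx)\ge\eta\,\rho(S\cap H).\qquad\square$$

Partition $\mathbb R^d$ into a grid of cubes of side $\ell^{-C}$. By $(\mathbf H_V\text{-}2)$, we can choose the exponent so that the following holds whenever $v^{-1}I\preceq A\preceq vI$: on each cube meeting $\{V\le v+D\}$, the functions $V$, $g$ and $x\mapsto A^{-1/2}x$ vary by at most $1$. There are at most $\ell^C$ such cubes.

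For $j\ge3$, let $\mathcal D_j$ be the union of the cubes that meet the convex set $\{W\le m^j\}$. By (2),
$$\{V\le m^j\}\subset\mathcal D_j\subset\{V\le m^j+D+1\}.$$

**Proposition 13.** *Let $v^{-1}I\preceq A\preceq vI$, and let $\nu$ be a probability measure with $\|\nu-\nu P_A\|\le1/L$. Fix $j\ge3$ and $j'>0$. For $N$ large, uniformly in $A$ and $\nu$:*

*i) $\nu\big(|g|\le2m,\ m^2<V\le v\big)\le1/\ell$.*

*ii) If $\operatorname{tr}A\le m^{j'}$, then $|\nu(B)-\nu(\mathcal D_j)\pi_{\mathcal D_j}(B)|\le N^{-1/8}$ for all Borel sets $B\subset\mathcal D_j$.*

*Proof.* Say that two cubes $Q,Q'$ meeting $\{V\le v+D\}$ are *linked* if $|g|$ and $|\Delta|$ are at most $m^C$ for all points and moves in $S=Q\cup Q'$. For $x,y\in S$, we then have
$$p_A(x,y)\ge e^{-m^C}\big(1\wedge\pi(y)/\pi(x)\big)\ge e^{-m^C}\pi(y)/\sup_S\pi .$$
Also $\pi(S)\ge\ell^{-C}\sup_S\pi$. Lemma 12 therefore applies to $S$, with an error at most $\varepsilon_N=e^{m^C}/L$. In particular,
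$$\Big|\frac{\nu(Q)}{\pi(Q)}-\frac{\nu(Q')}{\pi(Q')}\Big|\le\varepsilon_N\Big(\frac1{\pi(Q)}+\frac1{\pi(Q')}\Big).\tag{14}$$

• *Proof of i).* Let $x_0$ belong to the set in i). We link its cube to the bottom of the potential. With the norm $|\xi|_*=|A^{-1/2}\xi|$, define
$$x_{i+1}=\arg\min\{W+\tfrac12|\cdot-x_i|_*^2\},\qquad y_i\in\arg\min\{V+\tfrac12|\cdot-x_i|_*^2\}.$$
For the proximal point iteration of a convex function, $W(x_i)$ and $|x_{i+1}-x_i|_*$ are nonincreasing, and $W(x_i)\le W(x)+|x-x_0|_*^2/(2i)$ for every $x$ [Gül91]. By (2),
$$\tfrac12|x_1-x_0|_*^2\le V(x_0)-W(x_1)\le2m|x_1-x_0|_*+D .$$
So all steps have length at most $Cm$.

Strong convexity of the first objective and (2) give $|y_i-x_{i+1}|_*^2\le2D$. Optimality of $y_i$ gives
$$|g(y_i)|=|y_i-x_i|_*\le Cm,\qquad V(y_i)\le V(x_i)\le W(x_i)+D\le V(x_0)+D .$$
For some $i\le\ell^C$, we have $V(y_i)\le\min V+D+1$.

Thus the cubes of $x_0,y_0,\dots,y_i$ are successively linked. Each has $\pi$-mass at least $c\,\pi(Q_0)$, where $Q_0$ is the first one. Summing (14) gives
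$$\nu(Q_0)\le\frac{\pi(Q_0)}{\pi(Q_{\rm last})}+\ell^C\varepsilon_N\le Ce^{-m^2}+\ell^C\varepsilon_N .$$
Summing over the at most $\ell^C$ possible cubes $Q_0$ proves i).

• *Proof of ii).* On $\mathcal D_j$ we have $|g|\le m^C$, so touching cubes are linked. By convexity of $\{W\le m^j\}$, any two cubes of $\mathcal D_j$ are joined by a sequence of at most $\ell^C$ touching cubes of $\mathcal D_j$. Each has mass at least $e^{-m^C}$.

By (14), all the ratios $\nu(Q)/\pi(Q)$ agree up to $e^{m^C}/L$. By Lemma 12, $\nu$ is proportional to $\pi$ inside each cube up to $\varepsilon_N$. The total error is at most $e^{m^C}/L\le N^{-1/8}$. $\square$

### 5.2 Return to low levels

**Proposition 14.** *Eventually $h_k\le m^C$ on $J_N$. Almost surely, infinitely many epochs $N$ contain a time $k$ with $V(X_k)\le m^2$.*

*Proof.* We first bound the acceptance probability at a point where $|g(x)|>m$. Put $M=\sqrt m$ and distinguish three kinds of moves.

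- Moves with $T>M$ have $p_A$-mass at most $Ce^{-M/2}$, by Lemma 4 i).
- Moves with $V(y)<V(x)-M$ have mass at most $(C+V(x)-P_AV(x))/M$, because $V(y)-V(x)\le T$ for every move.
- The remaining moves satisfy $|V(y)-V(x)|\le M$ and $|z|,|z'|\le2\sqrt M$. Hence $|g(x)+g(y)|=2|z+z'|\le8\sqrt M$.

For two moves of the last kind, $(\mathbf H_V\text{-}1)$ gives
$$2M+D\ge\langle g(y_2),z_1-z_2\rangle\ge-\langle g(x),z_1-z_2\rangle-32M .$$
Their innovations therefore lie in a slab of width $CM/m$, whose Gaussian measure is at most $C/M$. Altogether, for all $x$ and $A$,
$$a_A(x)\mathbf 1_{|g(x)|>m}\le\frac{C+V(x)-P_AV(x)}{\sqrt m}.$$
Summing along the chain and using (M), we see that the times with $|A_k^{1/2}\nabla V(X_k)|>m$ contribute $o(N)$ to $\sum_{N\le k<2N}a_k$.

At the other times, (13) gives $|A_t^{1/2}\nabla V(X_k)|\le2m$, where $t$ is the start of the block. By Lemma 11 and Proposition 13 i), only $o(N)$ of them have $V(X_k)>m^2$. Thus
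$$\sum_{N\le k<2N}a_k\mathbf 1_{V(X_k)>m^2}=o(N)\quad\text{a.s.}\tag{15}$$

Every late active epoch must then visit $\{V\le m^2\}$, and there are infinitely many active epochs by Proposition 8.

Finally, Lemma 4 iii) provides $C'$ such that, if $h_N\ge m^{C'}$, then $a_k\le\alpha_*/4$ at all times of the epoch with $V(X_k)\le m^2$. By (15), such an epoch is not active, and (10) applies. As in Proposition 8, eventually $h_k\le m^C$ on $J_N$. $\square$

### 5.3 End of the proofs

**Proposition 15.** *Let $\varphi_k$, $k\in J_N$, be $\mathcal F_k$-measurable functions, possibly depending on $N$. Suppose that eventually*
$$|\varphi_k|\le\ell^CV^C\qquad\text{and}\qquad|\varphi_{k+1}-\varphi_k|\le\ell^CV^C/N .$$
*Then eventually, for every interval $J\subset[2N,4N)$,*
$$\Big|\sum_{k\in J}\big(\varphi_k(X_k)-\pi(\varphi_k)\big)\Big|\le Ne^{-m^2/2}.$$

*Proof.* Cut $J_N$ into *windows* whose common length is the largest power of $2$ not exceeding $N/(2v^4)$. Each window is a union of blocks, and there are at most $\ell^C$ windows. Call a window *low* if the chain visits $\{V\le m^2\}$ during it.

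*Step 1: the window after a low one is spent almost entirely in $\mathcal D_j$.* Let $\tau$ be the first such visit in a given window. Restrict to the $\mathcal F_\tau$-event that $A_\tau$ obeys the bounds of (13) and Proposition 14. Apply Proposition 6 with $v_-=0$, $v_+=v$ and $B=\{m^j<V\le v\}$.

Moves inside the cube of $X_\tau$ show that $\int_\Omega p_{A_\tau}(X_\tau,y)dy\ge e^{-m^C}$, with $C$ independent of $j$. Also $c_{A_\tau}/\pi(X_\tau)\le\ell^Ce^{m^2}$. By (3), we can fix $j\ge3$ so that the expected number of visits to $B$ before $\sigma$ is at most $Ne^{-2m^2}$.

Markov's inequality and a union bound show that all these counts are at most $Ne^{-m^2}$, except with probability $\ell^Ce^{-m^2}$. This is summable over dyadic $N$. By (13), the $\delta_i$ sum to at most $v^{-3}$ over two windows, so eventually $\sigma$ does not occur before the end of the next window.

Hence, eventually, a window that follows a low one has at most $Ne^{-m^2}$ times outside $\mathcal D:=\mathcal D_j$.

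*Step 2: all late windows are low.* Let $\theta_t$ be $\mathcal F_t$-measurable functions bounded by $\ell^C$ on $\mathcal D$. Lemma 11 and Proposition 13 ii) show that eventually, for every run of blocks,
$$\Big|\sum_t\sum_{t\le k<t+L}\mathbf 1_{\mathcal D}(X_k)\big(\theta_t(X_k)-\pi_{\mathcal D}(\theta_t)\big)\Big|\le\ell^CN^{7/8}.\tag{16}$$
Take $\theta_t=\mathbf 1_{V\le m^2}$, whose $\pi_{\mathcal D}$-mean tends to $1$. By Step 1 and (16), the window after a low one is low.

Consequently, if epoch $N$ visits $\{V\le m^2\}$, then all later windows of $J_N$ are low. In particular, epoch $2N$ visits the corresponding, larger, level set. Proposition 14 starts this induction at arbitrarily large $N$. So eventually every window of $[2N,4N)$ follows a low one, and at most $N\ell^Ce^{-m^2}$ of these times lie outside $\mathcal D$.

*Step 3: conclusion.* Replace $\varphi_k$ by its value $\varphi_t$ at the start of the block, and discard incomplete blocks. This costs $L\ell^C$. Apply (16) with $\theta_t=\varphi_t$, setting $\theta_t=0$ if the assumed bound fails. The times outside $\mathcal D$ cost $N\ell^Ce^{-m^2}$. By (3), $|\pi_{\mathcal D}(\varphi_t)-\pi(\varphi_t)|\le\ell^Ce^{-m^2}$. The sum of these errors is at most $Ne^{-m^2/2}$. $\square$

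*Proof of Theorem 1.* Apply Proposition 15 with $\varphi_k=\varphi$ and sum over the epochs. The factor $e^{-m^2/2}$ is eventually smaller than any power of $1/\ell$. $\square$

*Proof of Theorem 2.* • *The step-size.* Write $\bar a(A)=\pi(a_A)$. By (6) and (13), Proposition 15 applies to $\varphi_k=N\gamma_ka_{A_k}$. With (9), eventually
$$\log h_n-\log h_N=\sum_{N\le k<n}\gamma_k(\bar a(A_k)-\alpha_*)+O(\ell^{-2}),\qquad N\le n\le2N.\tag{17}$$
By Lemma 4 iii), $\bar a(A)\to1$ as $\operatorname{tr}A\to0$, and $\bar a(A)\to0$ as $\operatorname{tr}A\to\infty$. The argument of Proposition 8, now with constant thresholds, gives $c_1\le h_n\le C_1$ for all large $n$. It remains to bound $F_n=G_n/n$ from both sides.

• *The score signal.* Theorem 1 gives $F_n\to F$. This limit is positive definite, because the coercive function $V$ cannot be constant in any direction.

• *The increment signal.* Lemma 4 i) gives $\mathbb E[|s_{k+1}|^2|\mathcal F_k]\le CV(X_k)^{2\kappa_1}$. So (M) and Theorem 1 yield $\limsup\operatorname{tr}F_n\le C$. For the lower bound, let
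$$\Sigma(A)=\iint\pi(x)p_A(x,y)\,(\nabla V(y)-\nabla V(x))(\nabla V(y)-\nabla V(x))^\top dx\,dy .$$
Write this as an expectation over $(x,z)$, using $z'=-z+(g(x)+g(y))/2$ in (5). This expression also makes sense for singular $A\succeq0$, and the acceptance probability in it is positive and continuous in $(x,z,A)$.

By Fatou's lemma, $u^\top\Sigma(A)u$ is lower semicontinuous on the compact set
$$\{(A,u):\ A\succeq0,\ c_1\le\operatorname{tr}A\le C_1,\ |u|=1,\ Au=\|A\|u\}.$$
It does not vanish there. Otherwise, varying $z$ along $u$ would show that $V$ is affine on a line, which contradicts coercivity. So it is bounded below by some $c_2>0$. A top eigenvector of $A_k$ is a bottom eigenvector of $F_k$, whence
$$\operatorname{tr}(F_k^{-1}\Sigma(A_k))\ge c_2/\lambda_{\min}(F_k).$$

By Propositions 7 and 10, $\log(\det G_{k+1}/\det G_k)=k^{-1}s_{k+1}^\top F_k^{-1}s_{k+1}+O(\ell^C/N^2)$. Apply (M), and then Proposition 15 to $N$ times the conditional mean of the leading term; its hypotheses follow from (6) and Proposition 10. We get
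$$\log\frac{\det F_{2N}}{\det F_N}\ge\sum_{N\le k<2N}\frac{c_2}{k\,\lambda_{\min}(F_k)}-d\log2-o(1).$$
If $\lambda_{\min}(F_k)\le c_2/(2d)$ throughout the epoch, the determinant is multiplied by at least $3/2$. Otherwise, the monotonicity of $G_k$ gives $F_{2N}\succeq\frac{c_2}{4d}I$. Eventually, then,
$$\det F_{2N}\ge\min\Big\{\tfrac32\det F_N,\ \Big(\frac{c_2}{4d}\Big)^d\Big\},$$
and so $\det F_N\ge(c_2/4d)^d$ for all large $N$. Since $F_k\succeq F_N/2$ during epoch $N$ and the trace is bounded, the lower bound follows. $\square$

*Proof of Theorem 3.* Theorem 1 gives $\|F_n-F\|=O((\log n)^{-2})$. By (6), $\bar a$ is Lipschitz for $d_T$. Set $t_n=\log h_n$ and
$$b(t)=\bar a\big(e^tF^{-\beta}/\operatorname{tr}(F^{-\beta})\big)-\alpha_* .$$
Since $\ell^{-2}$ is summable over dyadic $N$, (17) shows that
$$t_{n+1}-t_n=\gamma_nb(t_n)+\eta_n,\qquad\text{with }\sum_n\eta_n\text{ convergent.}$$
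The sequence $(t_n)$ is bounded, its increments tend to zero, and $b$ is continuous.

Suppose that $\liminf t_n<\limsup t_n$. Every compact interval strictly between these values is then crossed infinitely often in both directions. As the tails of $\sum\eta_n$ vanish, this is impossible on an interval where $b\ge0$ or where $b\le0$. By continuity of $b$, such an interval exists. This contradiction shows that $t_n$ converges.

Its limit is a zero of $b$, because $\sum\gamma_n=\infty$. Finally, Proposition 15 with $\varphi_k=a_{A_k}$, together with (M), shows that the proportion of accepted proposals tends to $\bar a(A_\infty)=\alpha_*$. $\square$
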